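# The limit of the self-adaptive step size at regular solutions of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Yang equipped extragradient-type methods with a step size that is cut by a local Lipschitz test and may otherwise grow by summable increments $p_n$. They proved that the step sizes converge. We ask what the limit is, for finite dimensional Lipschitz problems with a Minty solution and runs converging to a regular solution. Unless the increments are eventually used in full, the linear convergence factor is at most $\max\{\rho^*,\rho_0\}$. Here $\rho^*$ is the local factor of the best constant step size $\lambda^*$, and $\rho_0<1$ is an explicit threshold. Suppose that the Jacobian is normal, $\rho^*>\rho_0$, and $p_n=o(1/n)$ is nonsummable. Then either the step sizes tend to $\lambda^*$, or the run is faster than $\rho^*$ along a subsequence. For unconstrained affine problems of this kind, with no eigenvalue of argument $\pm\pi/3$ and a generic starting point, the limit is always $\lambda^*$. For Tseng's method with test parameter $\mu\le 1/2$, the last statement also holds for the summable increments $a(n+1)^{-\gamma}$, if $\gamma>1$ is close enough to $1$ and $a$ is large enough.

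**Keywords** Variational inequalities · Extragradient method · Self-adaptive step size · Optimal step size · Linear convergence

**Mathematics Subject Classification** 47J20 · 65K15 · 90C33 · 39A30

## 1 Introduction

Throughout, $H=\mathbb R^d$, the set $C\subseteq H$ is nonempty, closed and convex, and $F:H\to H$ is $L$-Lipschitz continuous. We consider the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its solution set is $S$. The set of Minty solutions is $S_D=\{u\in C:\langle F(y),y-u\rangle\ge0,\ \forall y\in C\}$.

The methods of Korpelevich [2] and Tseng [3] both begin an iteration with $y_n=P_C(x_n-\lambda_nF(x_n))$, where $P_C$ is the projection onto $C$. Choosing $\lambda_n$ by a local Lipschitz test goes back to Khobotov [4]. For Tseng's method, Liu and Yang [1] introduced the rule

$$\lambda_{n+1}=\min\Big\{\frac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|},\ \lambda_n+p_n\Big\},\qquad 0<\mu<1,\quad \sum_n p_n<\infty,\tag{2}$$

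and they gave a similar rule for Korpelevich's method. Their Lemma 3.1 shows that $\lambda_n$ tends to some number between $\min\{\mu/L,\lambda_0\}$ and $\lambda_0+\sum p_n$. Which number is it?

Rule (2) looks like a pure safeguard, and one might expect a limit proportional to $\mu$. We show that, under the hypotheses given below, the rule finds the best constant step size $\lambda^*$. This number depends on both ends of the spectrum of the Jacobian, and not on $\mu$.

Wang, Liu and Yang [5] proved linear convergence with rule (2) under a growth condition. Their factor is expressed through the lower bound $\min\{\mu/L,\lambda_0\}$. Convergence rates for other nonmonotone rules are given in [6–8]. Spectral analyses of constant step sizes, including optimal parameters for bilinear games, are found in [9, 10]. To our knowledge, no earlier result shows that an adaptive extragradient-type step size tends to the optimal constant one.

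The closest results concern the gradient method for strongly convex quadratics. Dai and Yang [11] proved that the step size $\|g_n\|/\|Ag_n\|$, with gradient $g_n$ and Hessian $A$, tends to the optimal constant step. Wang et al. [12] pursue the same goal by estimating the extreme curvatures. Our setting is different: the mapping may be nonlinear, its Jacobian need not be symmetric, the test acts with a delay of one iteration, and the growth of the step is rationed. A related phenomenon is the settling of Runge–Kutta step size controllers at the stability boundary [13].

Section 2 contains the assumptions and some spectral facts. In Sect. 3 we treat summable increments and general Jacobians (Theorem 3.1), nonsummable increments (Theorem 3.2), and affine problems with a normal matrix (Theorem 3.3). Section 4 gives examples.

## 2 Preliminaries

We write $N_C$ for the normal cone, $\operatorname{ri}$ for the relative interior, $\sigma(\cdot)$ for the spectrum and $\operatorname{spr}$ for the spectral radius. The following conditions are assumed throughout.

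(A1) $S_D\ne\emptyset$.

(A2) $F$ is $L$-Lipschitz continuous on $H$.

(R) The point $x^*\in S$ is *regular* in the following sense. Either $x^*\in\operatorname{int}C$, or Algorithm 3.2 below is used, $C$ is a polyhedron and $-F(x^*)\in\operatorname{ri}N_C(x^*)$. The space $V=N_C(x^*)^\perp$ is nonzero and $F$ is $C^1$ near $x^*$. The *Jacobian* $A=\Pi F'(x^*)|_V$ is invertible, where $\Pi$ is the orthogonal projection onto $V$.

(P) $p_n\ge0$ and $\sum_{k=n}^{2n}p_k\to0$.

**Remark 2.1** No monotonicity of $F$ is assumed. Condition (P) holds for all summable sequences and for all $p_n=o(1/n)$. It plays the part of the one-sided conditions in Tauberian theory [14].

**Lemma 2.1** *We have $S_D=\{x^*\}$, and $\langle Av,v\rangle\ge0$ for all $v\in V$.*

*Proof* Let $u\in S_D$. Then $\langle F(x^*),u-x^*\rangle=0$. The functional $\langle\cdot,u-x^*\rangle$ is nonpositive on $N_C(x^*)$ and vanishes at a relative interior point, so $u-x^*\in V$.

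For small $v\in V$ we have $x^*+v\in C$, and hence
$$g(v):=\langle\Pi F(x^*+v),x^*+v-u\rangle\ge0=g(0).$$
Thus $A^T(x^*-u)=\nabla g(0)=0$, which gives $u=x^*$. Now $g(v)=\langle Av,v\rangle+o(\|v\|^2)$, and the second claim follows. □

Let $\kappa\ge1$ be the least number such that $\|T\|\le\kappa\operatorname{spr}T$ whenever $T$ is the restriction of $A$ or $A^{-1}$ to an invariant subspace.

**Lemma 2.2** *We have $\kappa\le1+\sqrt2\,d$, and $\kappa=1$ if $A$ is normal.*

*Proof* Each such $T$ has a positive semidefinite symmetric part $R$. Let $N$ be the strictly triangular part of a complex Schur form of $T$. Then
$$\|N\|_F\le\sqrt2\,\|R\|_F\le\sqrt2\operatorname{tr}R\le\sqrt2\,d\operatorname{spr}T,$$
and $\|T\|\le\operatorname{spr}T+\|N\|_F$. If $A$ is normal, then so is $T$, and $N=0$. □

**Definition 2.1** Let $\nu=\mu$ for Algorithm 3.1 and $\nu=\sqrt{\mu/(2-\mu)}$ for Algorithm 3.2. Put
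$$q(w)=1-w+w^2,\qquad t=\frac{\min\{\nu,\sqrt{1-\nu^2}\}}{\kappa},\qquad\rho_0=\sqrt{1-t^2+t^4}.$$

Thus $\rho_0$ is bounded away from $1$ in terms of $\mu$ and $d$ alone. For normal $A$ it equals $\sqrt{1-\nu^2+\nu^4}$.

**Lemma 2.3** *Let $w\ne0$ and $\operatorname{Re}w\ge0$.*

(i) $\frac34(1-|w|^2)^2\le|q(w)|^2\le1-|w|^2+|w|^4$.

(ii) *There is $s_w>0$ such that $s\mapsto|q(sw)|^2$ has negative derivative on $(0,s_w)$ and positive derivative on $(s_w,\infty)$.*

(iii) *If $|q(w)|>\rho_0$, then either $|w|<t$ and $s_w>1$, or $|w|>\sqrt{1-t^2}$ and $s_w<1$.*

In the two cases of (iii) we call $w$ *small* and *large*, respectively.

*Proof* Part (i) follows from the identities
$$|q(w)|^2=1-|w|^2+|w|^4-2|1-w|^2\operatorname{Re}w=\Big(2\operatorname{Re}w-\frac{1+|w|^2}2\Big)^2+\frac34(1-|w|^2)^2.$$

For (ii), take $|w|=1$ and $b=\operatorname{Re}w$. Half the derivative is
$$h(s)=2s^3-3bs^2+(4b^2-1)s-b.$$
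If $b\le1/2$, Descartes' rule of signs gives the claim. Let $b>1/2$. For $0<s<1/2$, the value $h(s)$ is convex in $b$ and negative at $b=0$ and $b=1$, so it is negative. For $s>1/2$ we have $h'(s)>h'(1/2)=(2b-1)(4b-1)/2>0$. This proves (ii).

By (i), $|q|\le\rho_0$ at the points of the ray through $w$ whose modulus lies in $[t,\sqrt{1-t^2}]$. Together with (ii), this gives (iii). □

**Definition 2.2** For $s>0$ let $\rho(s)=\max_{z\in\sigma(A)}|q(sz)|$. The *optimal step size* $\lambda^*$ is the minimizer of $\rho$, and $\rho^*=\rho(\lambda^*)$. An eigenvalue $z$ is *critical* if $|q(\lambda^*z)|=\rho^*$.

The minimizer exists and is unique by Lemma 2.3(ii). With a constant step $s$, the iterations below linearize on $x^*+V$ to $q(sA)$, so $\rho(s)$ is their local convergence factor.

If $\rho^*>\rho_0$, there are critical eigenvalues $z_1,z_2$ with $\lambda^*z_1$ small and $\lambda^*z_2$ large. Otherwise a slight change of $\lambda^*$ would decrease $\rho$.

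**Lemma 2.4** (Perron-type theorem [15]) *Let $v_{n+1}=(M+B_n)v_n$, where the matrices $B_n$ tend to $0$ and $v_n\ne0$ for all $n$. Then $\lim\|v_n\|^{1/n}$ exists and is the modulus of an eigenvalue of $M$.*

## 3 Main results

We study the first two algorithms of [1], with summability of $\{p_n\}$ relaxed to (P).

**Algorithm 3.1** (Step 0) Choose $x_0\in H$, $\lambda_0>0$, $\mu\in(0,1)$ and $\{p_n\}$.

(Step 1) Compute $y_n=P_C(x_n-\lambda_nF(x_n))$. Stop if $y_n=x_n$.

(Step 2) Compute
$$x_{n+1}=y_n+\lambda_n(F(x_n)-F(y_n)),\qquad\Gamma_n=\frac{\mu\|x_n-y_n\|}{\|F(x_n)-F(y_n)\|}.$$

(Step 3) Put $\lambda_{n+1}=\min\{\Gamma_n,\lambda_n+p_n\}$, increase $n$ by one and go to Step 1.

**Algorithm 3.2** Proceed as in Algorithm 3.1, with Step 2 replaced by
$$x_{n+1}=P_C(x_n-\lambda_nF(y_n)),\qquad\Gamma_n=\frac{\mu(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2)}{2\langle F(x_n)-F(y_n),x_{n+1}-y_n\rangle}.$$

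In both algorithms $\Gamma_n=+\infty$ if the denominator is not positive. We consider only infinite runs. An index $n$ is called *binding* if $\lambda_{n+1}=\Gamma_n$. Since $\Gamma_n\ge\mu/L$, we have $\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/L\}$.

We first give conditions for convergence of the iterates, since [1] does not cover nonsummable increments.

**Lemma 3.1** *We have $x_n\to x^*$ and $y_n\to x^*$ in each of the following cases:*

(a) *$\sum p_n<\infty$ and $S=\{x^*\}$;*

(b) *there is $\alpha>0$ such that $\|x-P_C(x-F(x))\|\ge\alpha\|x-x^*\|$ for all $x\in H$.*

Condition (b) holds if $F$ is strongly monotone [16], and also if $C=H$ and $F$ is affine and invertible.

*Proof* Since $x^*\in S_D$, inequality (23) of [1] gives, for Algorithm 3.1,
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\mu^2\lambda_n^2/\lambda_{n+1}^2)\|x_n-y_n\|^2.$$
For Algorithm 3.2, the two projection inequalities and $\lambda_{n+1}\le\Gamma_n$ give the usual estimate
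$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\mu\lambda_n/\lambda_{n+1})(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2).$$
Call $n$ bad if $\lambda_{n+1}<\sqrt\mu\,\lambda_n$. At every other index the squared distance to $x^*$ drops by at least $(1-\sqrt\mu)\|x_n-y_n\|^2$. A bad index lowers the step size by at least $(1-\sqrt\mu)\underline\lambda$. Hence there are $O(1+\sum_{k<n}p_k)$ bad indices below $n$.

In case (a), $\|x_n-x^*\|$ is eventually nonincreasing and $\|x_n-y_n\|\to0$. Every cluster point therefore solves (1), and the claim follows.

In case (b), we have $\|x_n-y_n\|\ge\alpha\min\{1,\underline\lambda\}\|x_n-x^*\|$. So each index that is not bad contracts the distance by a fixed factor. By (P), both $\lambda_n$ and the number of bad indices below $n$ are $O(\log n)$. For every $n$,
$$\|y_n-x^*\|\le(1+\lambda_nL)\|x_n-x^*\|,\qquad\|x_{n+1}-x^*\|\le2(1+\lambda_nL)^2\|x_n-x^*\|.$$
The bad indices thus contribute a factor $e^{o(n)}$, and both sequences converge geometrically. □

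In Lemmas 3.2–3.5 we assume that $x_n\to x^*$ and $y_n\to x^*$. We put $v_n=\Pi F(x_n)$.

**Lemma 3.2** *The sequence $\{\lambda_n\}$ is bounded. For large $n$, we have $v_n\ne0$, and $\|v_n\|/\|x_n-x^*\|$ lies between two positive constants. Moreover, there are $\ell_n>0$ and $\varepsilon_n\to0$ such that, with $u_n=\nu/\ell_n$,*

$$\|v_{n+1}-q(\lambda_nA)v_n\|\le\varepsilon_n\|v_n\|,\qquad\Big|\ell_n-\frac{\|Av_n\|}{\|v_n\|}\Big|\le\varepsilon_n,\tag{3}$$

$$\Gamma_n=\lambda_n+\theta_n(u_n-\lambda_n).\tag{4}$$

*Here $\theta_n=1$ for Algorithm 3.1, and $\theta_n=(2-\mu)(u_n+\lambda_n)/(2\lambda_n)\ge1/2$ for Algorithm 3.2.*

*Proof* We claim that, for large $n$, the points $x_n,y_n$ lie in $x^*+V$ and

$$y_n=x_n-\lambda_n\Pi F(x_n),\qquad x_{n+1}=x_n-\lambda_n\Pi F(y_n).\tag{5}$$

This is clear if $x^*\in\operatorname{int}C$. In the polyhedral case we use the identification argument of [17]. The vector $\xi_n=(x_n-y_n)/\lambda_n-F(x_n)$ lies in $N_C(y_n)$, which is contained in $N_C(x^*)$ for large $n$. As $\xi_n\to-F(x^*)$, eventually $\xi_n\in\operatorname{ri}N_C(x^*)$. Being normal at both points, $\xi_n$ is orthogonal to $y_n-x^*$. As in Lemma 2.1, it follows that $y_n-x^*\in V$. The same argument applies to $x_{n+1}$, and applying $\Pi$ to the two normal vectors gives (5).

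Put $\ell_n=\|\Pi F(x_n)-\Pi F(y_n)\|/\|x_n-y_n\|$. By (5), $\Gamma_n$ equals $\mu/\ell_n$ in Algorithm 3.1 and $\mu(1+\lambda_n^2\ell_n^2)/(2\lambda_n\ell_n^2)$ in Algorithm 3.2. This is (4).

Since $F$ is $C^1$ and $A$ is invertible, (5) also gives the assertions on $\|v_n\|$ and $\ell_n$. In particular, $u_n$ is bounded. By (4), $\lambda_{n+1}\le\max\{\lambda_n,u_n+p_n\}$, so $\lambda_n$ is bounded. Linearizing (5) now gives the first inequality in (3). □

Let $\Lambda=\limsup\lambda_n$. Call a sequence $n_i\to\infty$ a *peak sequence with factor $r$* if $\lambda_{n_i}\to\Lambda$ and $\|v_{n_i}\|^{1/n_i}\to r$. We have $\lambda_k\ge\lambda_n-\sum_{j=k}^{n-1}p_j$ for $k<n$. Hence (P) implies that every peak sequence satisfies

$$\max_{\epsilon n_i\le k\le n_i}|\lambda_k-\Lambda|\to0\qquad\text{for each }\epsilon\in(0,1).\tag{6}$$

The step size can decrease only at binding indices. So, if there are infinitely many of them, some peak sequence consists of binding indices.

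**Lemma 3.3** *Let $\{n_i\}$ be a peak sequence with factor $r>\rho_0$. Let $E$ be the real spectral subspace of $A$ for the eigenvalues $z$ with $|q(\Lambda z)|\ge r$.*

(i) *For each fixed $j\ge0$, $\operatorname{dist}(v_{n_i-j},E)=o(\|v_{n_i-j}\|)$.*

(ii) *We have $\rho(\Lambda)\ge r$, and $\rho(s)>r$ for $0<s<\Lambda$.*

(iii) *If the indices $n_i$ are binding, then also $\rho(s)>r$ for $s>\Lambda$.*

*Proof* (i) Put $M=q(\Lambda A)$. Write $v=v'+v''$, with $v'\in E$ and $v''$ in the complementary spectral subspace. Choose $0<\alpha<\beta<r\le1$ and norms $|\cdot|$ on the two subspaces such that
$$|Mv'|\ge\beta|v'|,\qquad|Mv''|\le\alpha|v''|.$$
Choose $\epsilon\in(0,1)$ with $\beta^{1-\epsilon}<r$, and fix $\xi\in(0,1)$.

By (3) and (6), $v_{k+1}=Mv_k+o(\|v_k\|)$ uniformly for $\epsilon n_i\le k\le n_i$. For large $i$, two facts follow in this range of $k$. The cone $\{|v''|\le\xi|v'|\}$ is forward invariant. If $v_k$ lies outside the cone, then $|v_{k+1}''|\le\beta|v_k''|$.

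Suppose that $v_{n_i-j}$ lies outside the cone for infinitely many $i$. Then so does every $v_k$ with $\epsilon n_i\le k\le n_i-j$. Since $\{v_n\}$ is bounded, we get $\|v_{n_i}\|=O(\beta^{(1-\epsilon)n_i})$ for these $i$. This contradicts $\beta^{1-\epsilon}<r$. As $\xi$ is arbitrary, (i) follows. In particular $E\ne\{0\}$, so $\rho(\Lambda)\ge r$.

(ii) Put $B=\Lambda A|_E$ and restrict $M$ to $E$, where it is invertible. By Lemma 2.3(iii), every eigenvalue of $B$ is small or large. A small one gives $\rho(s)>r$ for $s<\Lambda$. Suppose, for a contradiction, that all are large. Then
$$\|Be\|^2\ge\frac{1-t^2}{\kappa^2}\|e\|^2,\qquad e\in E.$$
We use the identity
$$\|Me\|^2=\|e\|^2-\|Be\|^2+\|B^2e\|^2-2\langle B(e-Be),e-Be\rangle.$$
The last inner product is nonnegative by Lemma 2.1. Since $(1-\nu^2)/\kappa^2\ge t^2$, we obtain

$$\|B^2e\|\le\nu\|Be\|\quad\Longrightarrow\quad\|Me\|\le\rho_0\|e\|.\tag{7}$$

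Passing to a subsequence, let $v_{n_i}/\|v_{n_i}\|\to v\in E$. By (i), (3) and induction on $j$, we have $v_{n_i-j}/\|v_{n_i}\|\to M^{-j}v$. For $k=n_i-j$ with $j\ge1$ fixed, (4), (6) and $\lambda_{k+1}\le\Gamma_k$ give $u_k\ge\Lambda-o(1)$. Hence $\|BM^{-j}v\|\le\nu\|M^{-j}v\|$.

Applying (7) to $e=B^{-1}M^{-j}v$ for $j=1,2,\dots$, we find
$$\|B^{-1}v\|\le\rho_0^{\,j}\|M^{-j}B^{-1}v\|.$$
The right side tends to $0$, because $\operatorname{spr}M^{-1}\le1/r<1/\rho_0$. This contradicts $\|v\|=1$.

(iii) It suffices to show that $B$ has a large eigenvalue. At a binding index, $\theta_n(u_n-\lambda_n)\le p_n$. Hence $u_{n_i}\le\Lambda+o(1)$, and (i) gives $\|B\|\ge\nu$. If all eigenvalues of $B$ were small, we would have $\|B\|<\kappa t\le\nu$. □

Our first theorem concerns the algorithms with the increments allowed in [1].

**Theorem 3.1** *Assume (A1), (A2), (R) and $\sum p_n<\infty$. Let $\{x_n\}$ be generated by Algorithm 3.1 or 3.2, and let $x_n\to x^*$. Then $\lambda=\lim\lambda_n$ and $r=\lim\|x_n-x^*\|^{1/n}$ exist, and the following hold.*

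(i) *$r\le\max\{\rho_0,\rho(s)\}$ for every $s\in(0,\lambda]$.*

(ii) *Either $\lambda_{n+1}=\lambda_n+p_n$ for all large $n$, or $r\le\max\{\rho_0,\rho^*\}$.*

(iii) *If $\rho^*>\rho_0$ and $r=\rho(\lambda)$, then $\lambda\le\lambda^*$. If, in addition, the first alternative in (ii) fails, then $\lambda=\lambda^*$.*

*Proof* The sequence $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing, so $\lambda$ exists and $y_n\to x^*$. By Lemmas 3.2 and 2.4, $r$ exists. Every peak sequence therefore has factor $r$, and $\Lambda=\lambda$.

Lemma 3.3(ii) gives (i) and the inequality in (iii). If the first alternative in (ii) fails, there are infinitely many binding indices. Lemma 3.3(iii) then gives the remaining claims. □

**Remark 3.1** By Lemma 2.4, $r=|q(\lambda z)|$ for some $z\in\sigma(A)$. The condition $r=\rho(\lambda)$ says that the run converges at the pace of the slowest mode of its limiting step size.

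Nonsummable increments exclude the first alternative in (ii), but then $\lambda_n$ is no longer known to converge. The next lemma shows that, for normal $A$, the delayed test cannot push the step far below $\lambda^*$ once it has come close.

Let $A$ be normal and $\rho^*>\rho_0$. Decompose $v=v^s+v^l+v^0$ orthogonally. The three parts belong to the critical eigenvalues with $\lambda^*z$ small, the critical eigenvalues with $\lambda^*z$ large, and the noncritical eigenvalues. Since $t\le\nu\le\sqrt{1-t^2}$, the formulas
$$|v^s|_s^2=\nu^2\|v^s\|^2-\|\lambda^*Av^s\|^2,\qquad|v^l|_l^2=\|\lambda^*Av^l\|^2-\nu^2\|v^l\|^2$$
define norms on the first two subspaces. Put
$$\delta_k=(\lambda^*-\lambda_k)^+,\qquad Y_k=\frac{|v_k^l|_l}{|v_k^s|_s},\qquad Z_k=\frac{\|v_k^0\|}{\|v_k^s+v_k^l\|}.$$

**Lemma 3.4** *Let $A$ be normal and $\rho^*>\rho_0$. There are $\eta_0,K_0>0$, depending only on $A$ and $\mu$, with the following property. Let $0<\eta\le\eta_0$, $\delta_{j+1}\le\eta$ and $Z_j\le\eta$. Suppose that (3), (4) and*
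$$\max\{\lambda_k-\lambda^*,\ p_k,\ \varepsilon_k\}\le\eta$$
*hold for all $k\ge j$. Then $\delta_k\le K_0\eta$ for all $k\ge j$.*

*Proof* We first show that there are $\eta_1,c\in(0,1)$ and $K\ge1$ such that, if $k\ge j$ and $\eta,\delta_k,Z_k\le\eta_1$, then

$$Z_{k+1}\le(1-c)Z_k+K\eta,\tag{8}$$
$$Y_{k+1}\le(1-c\delta_k)Y_k+K\eta\qquad\text{if }Y_k\le2,\tag{9}$$
$$Y_k\le1+K(\eta+Z_k+\delta_{k+1})\qquad\text{if }\delta_{k+1}\le\eta_1,\tag{10}$$
$$\delta_{k+1}\le\max\{\delta_k,\ K(\eta+Z_k+(Y_k-1)^+)\}\qquad\text{if }Y_k\le2.\tag{11}$$

All norms involved are diagonal in an orthonormal complex eigenbasis of $A$. Inequality (8) follows from (3) and the gap between the critical and noncritical values of $|q(\lambda_kz)|$.

For critical $z$, Lemma 2.3 gives $|q(\lambda_kz)|\ge\rho^*-O(\eta)$ in the small case. In the large case it gives $|q(\lambda_kz)|\le\rho^*(1-c\delta_k)+O(\eta)$. If $Y_k\le2$, then $\|v_k\|=O(|v_k^s|_s)$, and (9) follows from (3).

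For the other two inequalities we use

$$\|\lambda^*Av_k\|^2-\nu^2\|v_k\|^2=|v_k^l|_l^2-|v_k^s|_s^2+O(\|v_k^0\|^2).\tag{12}$$

By (4) and $\theta_k\ge1/2$, we have $u_k\ge\lambda_k-2(\lambda_k-\lambda_{k+1})^+$. Since $\lambda_{k+1}-\eta\le\lambda_k\le\lambda^*+\eta$, this gives $u_k\ge\lambda^*-3(\eta+\delta_{k+1})$. By (3) and (12),
$$|v_k^l|_l^2-|v_k^s|_s^2\le O(\eta+Z_k+\delta_{k+1})\,\big(|v_k^l|_l^2+|v_k^s|_s^2\big).$$
For small $\eta_1$, this proves (10).

Conversely, if $Y_k\le2$, then (3) and (12) give $u_k\ge\lambda^*-O(\eta+Z_k+(Y_k-1)^+)$. If $u_k\ge\lambda_k$, then $\lambda_{k+1}\ge\lambda_k$. Otherwise
$$\lambda_{k+1}=\lambda_k-\theta_k(\lambda_k-u_k)\ge u_k-\theta_k(\lambda^*+\eta-u_k),$$
and $\theta_k$ is bounded in terms of $A$ and $\mu$. This proves (11).

Now put $K_1=K/c$, $K_2=K(3+2K_1)$, $K_0=K(1+K_1+K_2)$ and $\eta_0=\eta_1/K_0$. We prove by induction on $k\ge j$ that
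$$\delta_k\le K_0\eta,\qquad Z_k\le K_1\eta,\qquad Y_k\le1+K_2\eta.$$
At $k=j$ we have $\delta_j\le2\eta$ and $Z_j\le\eta$, and (10) gives $Y_j\le1+3K\eta$.

Suppose that the bounds hold up to $k$. Those for $\delta_{k+1}$ and $Z_{k+1}$ follow from (11) and (8). For $Y_{k+1}$ there are three cases.

*Case 1* If $k=j$, then (9) gives $Y_{k+1}\le1+4K\eta\le1+K_2\eta$.

*Case 2* If $\delta_k\ge K_1\eta$, then (9) gives $Y_{k+1}\le(1-K\eta)(1+K_2\eta)+K\eta\le1+K_2\eta$.

*Case 3* If $k>j$ and $\delta_k<K_1\eta$, then (10) gives $Y_{k-1}\le1+K(1+2K_1)\eta$. Two applications of (9) give $Y_{k+1}\le1+K_2\eta$. □

**Lemma 3.5** *Let $A$ be normal and $\rho^*>\rho_0$. If some peak sequence of binding indices has factor $r\ge\rho^*$, then*

$$\lambda_n\to\lambda^*\qquad\text{and}\qquad\|x_n-x^*\|^{1/n}\to\rho^*.\tag{13}$$

*Proof* By Lemma 3.3(ii) and (iii), $\Lambda=\lambda^*$ and $r=\rho^*$. Thus $E$ is the subspace of the critical eigenvalues, and $Z_{n_i-1}\to0$ by Lemma 3.3(i). For any $\eta\in(0,\eta_0]$, Lemma 3.4 applies with $j=n_i-1$ and $i$ large. Hence $\liminf\lambda_n\ge\lambda^*-K_0\eta$, and so $\lambda_n\to\lambda^*$. The second limit exists by Lemma 2.4, and it equals $r$. □

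**Theorem 3.2** *Assume (A1), (A2), (R), (P) and $\sum p_n=\infty$. Let the sequences generated by Algorithm 3.1 or 3.2 satisfy $x_n,y_n\to x^*$, as they do under condition (b) of Lemma 3.1. Then*
$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}\le\max\{\rho_0,\rho^*\}.$$
*If $A$ is normal and $\rho^*>\rho_0$, then either this lower limit is strictly less than $\rho^*$, or (13) holds.*

*Proof* Since $\lambda_n$ is bounded and $\sum p_n=\infty$, there are infinitely many binding indices. Take a peak sequence of binding indices. By Lemma 3.3, its factor is at most $\max\{\rho_0,\rho^*\}$. If the lower limit is at least $\rho^*$, then so is this factor, and Lemma 3.5 gives the second assertion. □

For affine problems we can exclude the exceptional alternatives, even for some summable increments.

Let $C=H$ and $F(x)=A(x-x^*)$, with $A$ normal. Denote by $d_n(z)$ the norm of the orthogonal projection of $v_n=F(x_n)$ onto the complex eigenspace of $z$. We call $x_0$ *generic* if all $d_0(z)$ are positive, and then put
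$$D=\max_{z\in\sigma(A)}\log\frac{\|v_0\|}{d_0(z)}.$$
Almost every point is generic.

**Theorem 3.3** *Let $C=H$ and $F(x)=A(x-x^*)$. Let $A$ be monotone, normal and invertible, with no eigenvalue of argument $\pm\pi/3$. Assume that $\rho^*>\rho_0$ and that $x_0$ is generic.*

(i) *If (P) holds and $\sum p_n=\infty$, then both algorithms satisfy (13).*

(ii) *Let $\mu\le1/2$. There is $\gamma_0>1$, depending only on $A$, $\mu$ and $\lambda_0$, such that Algorithm 3.1 satisfies (13) whenever*
$$p_n=\frac a{(n+1)^\gamma},\qquad1<\gamma\le\gamma_0,\qquad a\ge1+D.$$

*Proof* Lemma 3.1(b) applies. Relations (3) and (4) hold for all $n$ with $\varepsilon_n=0$, and
$$d_{n+1}(z)=|q(\lambda_nz)|\,d_n(z).$$
The zeros of $q$ are $e^{\pm i\pi/3}$, so $\inf_{s\ge0}|q(sz)|>0$ for each $z\in\sigma(A)$. Apply (6) to an eigenvalue attaining $\rho(\Lambda)$ and let $\epsilon\to0$. This shows that every peak sequence has factor at least $\rho(\Lambda)\ge\rho^*$. By Lemma 3.5, (13) holds whenever there are infinitely many binding indices. This proves (i).

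For (ii) it remains to show that there are infinitely many binding indices. Let $1<\gamma\le3/2$. Below, $c$ and $K$ denote positive constants that may change from line to line and depend only on $A,\mu,\lambda_0$. We have $t=\nu=\mu$. All step sizes, and $\lambda^*$, lie in
$$I=\big[\min\{\lambda_0,\mu/\|A\|\},\ \max\{\lambda_0,\mu\|A^{-1}\|\}\big].$$
The functions $\varphi_z(s)=\log|q(sz)|$ are smooth on $I$. Fix critical eigenvalues $z_1,z_2$ with $\lambda^*z_1$ small and $\lambda^*z_2$ large.

For $n\ge1$ put $e_n=an^{1-\gamma}$. Then $ne_n\ge1+D$, and

$$\sum_{k<n}(\lambda_n-\lambda_k)^+\le\sum_{k<n}(k+1)p_k=\sum_{k=1}^ne_k\le2ne_n.\tag{14}$$

If $d_{n-1}(z)\ge c\|v_{n-1}\|$, the recursion for $d_n$ gives

$$\sum_{k<n}(\varphi_{z'}-\varphi_z)(\lambda_k)\le D+K\le Kne_n,\qquad\forall z'\in\sigma(A).\tag{15}$$

*Step 1* We show that

$$\lambda_n\le\lambda^*+Ke_n,\qquad n\ge1.\tag{16}$$

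Let $\lambda_n>\lambda^*$. Since $\lambda_n\ell_{n-1}\le\mu$, we have $\sum_z(|\lambda^*z|^2-\mu^2)d_{n-1}(z)^2\le0$. Hence some $z$ with $\lambda^*|z|\le\mu$ satisfies $d_{n-1}(z)\ge c\|v_{n-1}\|$. Put $f=\varphi_{z_2}-\varphi_z$. We claim that $f(s)\ge c(s-\lambda^*)$ for $s\in I$ with $s\ge\lambda^*$.

Suppose first that $s|z|\le\sqrt3/2$. On the ray through $z$, we have $|q|\le\rho^*$ at $\lambda^*z$, and $|q|^2\le13/16\le\rho_0^2$ at modulus $\sqrt3/2$. By Lemma 2.3(ii), $\varphi_z(s)\le\log\rho^*$. The same lemma gives $\varphi_{z_2}(s)\ge\log\rho^*+c(s-\lambda^*)$.

Suppose next that $\tau=s^2|z|^2\ge3/4$. Since $|\lambda^*z_2|^2>1-\mu^2\ge3\mu^2$, we have $|z_2|^2>3|z|^2$. By Lemma 2.3(i),
$$|q(sz_2)|^2\ge\tfrac34(3\tau-1)^2>1-\tau+\tau^2\ge|q(sz)|^2.$$
So $f$ is positive on this compact part of $I$, and the claim follows.

As $f$ is Lipschitz continuous, we get $f(s)\ge c(\lambda_n-\lambda^*)-K(\lambda_n-s)^+$ on all of $I$. Summing over $s=\lambda_0,\dots,\lambda_{n-1}$ and using (14) and (15), we obtain (16). It follows that

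$$\lim_{k\to\infty}\lambda_k\le\lambda^*,\qquad\sum_{k<n}(\lambda_k-\lambda^*)^+\le Kne_n.\tag{17}$$

*Step 2* Suppose that there are only finitely many binding indices. Let $n$ be the least integer such that no index $k\ge n$ is binding. By (17),

$$\lambda^*-\lambda_n\ge\sum_{k\ge n}p_k\ge\frac{a(n+1)^{1-\gamma}}{\gamma-1}.\tag{18}$$

Since $a\ge1$ and $\gamma\le3/2$, we have $(n+1)^{-1/2}\le(\gamma-1)\lambda^*$. Once $n\ge1$, we also have $e_n\le2(\gamma-1)\lambda^*$. By taking $\gamma_0$ close to $1$, we may thus assume that $n$ is as large, and $e_n$ as small, as we need.

The index $n-1$ is binding, so $\lambda_n\ell_{n-1}=\mu$. Fix $\mu_1\in(0,\mu)$ with $1-\mu_1^2+\mu_1^4\le(\rho^*)^2$. Then
$$\sum_z(\lambda_n^2|z|^2-\mu_1^2)\,d_{n-1}(z)^2=(\mu^2-\mu_1^2)\|v_{n-1}\|^2.$$
Hence some $z$ with $\lambda_n|z|\ge\mu_1$ satisfies $d_{n-1}(z)\ge c\|v_{n-1}\|$.

By Lemma 2.3, $\varphi_z\le\log\rho^*$ on $[\mu_1/|z|,\lambda^*]$, which contains $[\lambda_n,\lambda^*]$. On the latter interval, $\varphi_{z_1}(s)\ge\log\rho^*+c(\lambda^*-s)$. By Lipschitz continuity,
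$$(\varphi_{z_1}-\varphi_z)(s)\ge c(\lambda^*-s)^+-K(\lambda_n-s)^+-K(s-\lambda^*)^+,\qquad s\in I.$$
Together with (14), (15) and (17), this yields

$$\sum_{k<n}|\lambda_k-\lambda^*|\le Kne_n.\tag{19}$$

*Step 3* By (19), there is $j\in[n/2,n-2]$ with $\delta_{j+1}\le Ke_n$. For noncritical $z$, (19) also gives
$$\log\frac{d_j(z)}{d_j(z_1)}\le D-cj+Kne_n\le-\frac{cn}4,$$
because $e_n$ is small. Since $n$ is large, $Z_j\le n^{-1/2}\le e_n$. For $k\ge j$ we have $p_k\le e_k\le2e_n$, and (16) gives $\lambda_k-\lambda^*\le Ke_n$.

Lemma 3.4, with $\eta$ a constant multiple of $e_n$, now yields $\lambda^*-\lambda_n\le Ke_n$. On the other hand, (18) gives $\lambda^*-\lambda_n\ge e_n/(2(\gamma-1))$. These bounds are incompatible when $\gamma_0$ is close enough to $1$. □

## 4 Examples

The following examples are computed exactly. They use Algorithm 3.1 with $C=H$ and $F(x)=Ax$. The extreme singular values of $A$ are $m$ and $L$.

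**Example 1** Let $A$ be symmetric and positive definite. Then
$$\lambda^*=\frac1{m+L},\qquad\rho^*=1-\frac{mL}{(m+L)^2}.$$
For $\mu=1/2$, the value used in [1], we have $\rho_0=\sqrt{13}/4$, and $\rho^*>\rho_0$ whenever $L/m\ge9$. Under the hypotheses of Theorem 3.3, $\lambda_n\to1/(m+L)$, although neither $m$ nor $L$ is supplied to the algorithm. The constant step $\mu/L$ has factor $q(\mu m/L)$. For large $L/m$, it needs asymptotically about $1/\mu$ times as many iterations.

**Example 2** Let $A$ be skew-symmetric and invertible, as for a nondegenerate bilinear game. Then
$$\lambda^*=\frac1{\sqrt{m^2+L^2}},\qquad(\rho^*)^2=1-\frac{m^2L^2}{(m^2+L^2)^2}.$$
For $\mu=1/2$, the condition $\rho^*>\rho_0$ is equivalent to $L/m>\sqrt3$.

**Example 3** The threshold $\rho_0$ cannot be lowered for normal matrices. Let $A$ be the rotation of $\mathbb R^2$ through a right angle, let $\lambda_0=\mu$, and let $p_n>0$. Then $\lambda_n\equiv\mu$, and the convergence factor is $\sqrt{1-\mu^2+\mu^4}=\rho_0$. But $\rho^*=\sqrt3/2$, which is smaller unless $\mu=1/\sqrt2$.

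**Example 4** The exceptional alternatives in Theorems 3.1 and 3.2 do occur. If $\lambda_0+\sum p_n<\mu/L$, then no index is binding. In Example 1, take $L/m\ge9$, $\mu=1/2$ and $\lambda_0=1/(2L)$, and let $x_0$ be an eigenvector for $L$. Then $\lambda_n\equiv1/(2L)\ne\lambda^*$, and the convergence factor is $3/4<\rho^*$.

## 5 Conclusions

With summable increments, a run of the Liu–Yang rule that converges to a regular solution matches the best constant step size, up to the threshold $\rho_0$, unless it eventually uses every increment in full. For normal Jacobians with $\rho^*>\rho_0$ and slowly decaying increments, Theorems 3.2 and 3.3 give conditions under which the step sizes converge to $\lambda^*$ itself.

We have not estimated $\gamma_0$, so we do not claim that Theorem 3.3(ii) covers the exponent $1.1$ used in the experiments of [1]. We also leave open the convergence of the step sizes for nonnormal Jacobians with nonsummable increments, and the infinite dimensional case.
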